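# CertBO: Certifying LLM-Accelerated Bayesian Optimization with Logarithmically Many Real Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can lead Bayesian optimization (BO) to a good design early, but experiments are saved only if one can tell that it is safe to stop. We determine the worst-case cost of this decision when nothing is assumed about the LLM. Consider any Gaussian process prior with variance at most one and Gaussian width at most $W$. On $K$ designs one may take $W^2=2\log K$. We construct a gate that accepts every $\varepsilon$-optimal proposal and rejects every proposal that is not $2\varepsilon$-optimal. At fixed noise and confidence, it is calibrated with $W^2e^{O(1/\varepsilon^2)}$ real experiments. We also prove a matching lower bound of $W^2e^{\Omega(1/\varepsilon^2)}$ for $W\ge1/\varepsilon$, which holds even with noiseless experiments and free, correctly modeled LLM predictions. Finding a good design can take $e^{\Omega(W^2)}$ experiments, so certification is exponentially cheaper than search in the worst case. For the RBF kernel in dimension $d$, the cost at fixed accuracy is $O(d\log d)$.

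## 1 Introduction

When each evaluation is a laboratory experiment, it is natural to give as much of the search as possible to an inexpensive source of scientific knowledge. LABO (Chen et al., 2026) does this by treating an LLM as a second fidelity. It joins the two fidelities in a Kennedy–O'Hagan (KOH) surrogate and uses a variance gate to decide when to run an experiment. Its aim is to be fast when the LLM is informative and safe when the LLM is misleading.

Two obstacles stand in the way of a general guarantee of this kind. First, the analysis of LABO models the LLM and the objective as jointly Gaussian. An actual LLM reads the optimization history and may err in any pattern. Second, a good design does not reveal that it is nearly optimal. The usual way to establish optimality is to lower a confidence band over the whole domain, and the resulting bounds grow exponentially with dimension for standard kernels. If that expense were unavoidable, an LLM that cannot be trusted would save very little. This leads to our question:

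> *How many real experiments does it take to decide whether a design proposed by an arbitrary LLM is nearly optimal?*

We answer it with Certified Bayesian Optimization (CertBO). CertBO estimates the optimal *value* without having to locate the optimum, and compares each proposal with that estimate. The estimate comes from batches of Thompson samples, and the number of batches does not depend on the kernel or the domain.

We make three contributions.

1. We prove that the maximum of any Gaussian process of width at most $W$ can be estimated to accuracy $\varepsilon$ from $W^2e^{O(1/\varepsilon^2)}$ noisy evaluations.
2. We obtain a gate that is valid for every LLM, including one that knows the objective and acts adversarially. With this gate, a campaign stops as soon as either LLM-guided BO or vanilla BO nominates an $\varepsilon$-optimal design.
3. We prove that the factors $W^2$ and $e^{\Theta(1/\varepsilon^2)}$ are simultaneously necessary, even within the KOH model.

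## 2 Related Work

**BO with LLM predictions.** LLINBO (Chang et al., 2025), PA-GP-UCB (Chen and Tong, 2026) and LABO have regret guarantees in the information-gain framework of Srinivas et al. (2010). We study the separate task of checking a proposal. The general idea that checking an untrusted learner can cost less than learning appears in Goldwasser et al. (2021).

**Stopping and value estimation.** Stopping rules for BO use confidence bands (Makarova et al., 2022) or the posterior probability of near-optimality (Wilson, 2024). For worst-case Lipschitz functions, certification can be harder than optimization (Bachoc et al., 2021). In linear contextual bandits, the optimal value can be easier to estimate than the optimal policy (Kong et al., 2020). Wüthrich et al. (2021) give bounds for search that hold for every kernel, with budgets that are a power of the domain size.

For general kernels, the closest result is the sparsification theorem of De et al. (2024). For centered processes it estimates the maximum to additive error $\varepsilon$ from $2^{2^{O(W/\varepsilon)}}$ noiseless, nonadaptive evaluations. We know of no published bound that is polynomial in $W$.

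**Influences and concentration.** Our proof uses the principle that small influences force noise sensitivity and improved concentration (Talagrand, 1994; Benjamini et al., 1999; Chatterjee, 2014). The usual Gaussian forms depend on a choice of coordinates (see Paouris and Valettas, 2018), and a general kernel supplies none. We therefore prove the coordinate-free form that we need as a lemma. The use of second Hermite coefficients as influences follows De et al. (2021). The proof of the lemma borrows the tracking of derivative tensors along a Gaussian flow from stochastic localization (Eldan, 2013; Chen, 2021). It borrows the isolation of crossing terms from matrix concentration (Bandeira et al., 2023).

## 3 Preliminary

**Vanilla BO.** The objective is $f\sim\mathcal{GP}(m,k)$ on a finite set $\mathcal X$, with known mean $m$ and known kernel satisfying $k(x,x)\le1$. Continuous domains are treated in Section 6. A real experiment at $x$ returns $f(x)$ plus fresh $N(0,\sigma^2)$ noise, where $\sigma\ge0$. We write $f^*=\max_xf(x)$ and call $x$ *$\varepsilon$-optimal* if $f^*-f(x)\le\varepsilon$. Throughout, $W\ge1$ is a bound on the Gaussian width:

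$$\mathbb E\max_{x\in\mathcal X}\,(f(x)-m(x))\le W .$$

**LLM proposals.** A *proposer* produces designs $x_1,x_2,\dots$. Each may depend arbitrarily on $f$, on all earlier observations and on private randomness. The proposer cannot see the noise of future experiments.

**KOH model** (Kennedy and O'Hagan, 2000). Here $f=\rho f_L+\delta$, where the LLM-fidelity function $f_L$ and the discrepancy $\delta$ are independent GPs. We say that the model has *correlation* $\rho\in[0,1)$ if their kernels are $k$ and $(1-\rho^2)k$. Only our lower bound uses this model.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 Method

CertBO leaves the search to the proposer and reserves a separate set of experiments for estimating $f^*$. Section 4.1 describes the estimate, Section 4.2 the gate, and Section 4.3 the full procedure.

### 4.1 Modeling the Optimal Value

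Calibration consists of $J$ batches of size

$$N=\lceil(1+\sigma^2)W^2J^2\rceil .$$

In each batch we draw $N$ independent functions from the current posterior and run one experiment at the maximizer of each (Thompson, 1933). Let $\mathcal D_j$ be the history after $j$ batches. The estimate is

$$\widehat V=\mathbb E[f^*\mid\mathcal D_J].$$

Experiments chosen by the LLM do not enter $\widehat V$, since a proposer that knows $f$ could bias the estimate through its choice of locations.

### 4.2 Core Tool: Gating Criterion

Fix an accuracy $\varepsilon\in(0,1]$ and a failure probability $\alpha\in(0,1)$. The $t$-th proposal is evaluated

$$r_t=\max\{1,\lceil32\sigma^2\varepsilon^{-2}\log(8t^2/\alpha)\rceil\}$$

times, giving an average $\bar y_t$. The gate accepts it if and only if

$$\bar y_t\ge\widehat V-3\varepsilon/2 .$$

### 4.3 Optimization Workflow

**Algorithm 1: CertBO**

1. Set $J=\lceil\exp(C_\star\log^2(e/\alpha)/\varepsilon^2)\rceil$, where $C_\star$ is a sufficiently large absolute constant.
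2. Run the $J$ calibration batches and compute $\widehat V$.
3. In each round, let an LLM-guided optimizer and a vanilla optimizer each run one experiment and nominate one design.
4. Pass both nominations through the gate. Return the first design that is accepted.

Any optimizers may be used in step 3, including LABO. Each keeps its own data, so it behaves exactly as it would alone.

## 5 Theoretical Guarantee

The analysis rests on one quantity, the weight $\omega$ of $f^*$ on the first two Hermite levels under the current posterior. When $\omega$ is large, a batch of Thompson samples removes about $\omega/2$ from the posterior variance of $f^*$. This cannot happen often, because the initial variance is at most one. When $\omega$ is small, convexity of the maximum forces $f^*$ to be concentrated, however uncertain its location may be. All proofs are in Appendix A.

**Theorem 5.1 (Optimal value).** For every prior in Section 3, every $J\ge1$ and every $p\ge4$,

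$$\big(\mathbb E|f^*-\widehat V|^p\big)^{1/p}\le\frac{Cp}{\sqrt{1+\log J}} .$$

**Theorem 5.2 (Certification for every LLM).** The calibration in Algorithm 1 uses

$$n_0\le(1+\sigma^2)\,W^2\exp\!\big(C\log^2(e/\alpha)/\varepsilon^2\big)$$

experiments. For every proposer, with probability at least $1-\alpha$, the following hold for all $t$:

- if $x_t$ is $\varepsilon$-optimal, the gate accepts it;
- if the gate accepts $x_t$, it is $2\varepsilon$-optimal.

In particular, let $\tau$ be the first round in which either optimizer nominates an $\varepsilon$-optimal design. On the same event, if $\tau<\infty$, Algorithm 1 returns a $2\varepsilon$-optimal design after at most $n_0+2\tau(1+r_{2\tau})$ experiments.

**Theorem 5.3 (Matching lower bound).** There are absolute constants $c,\alpha_0>0$ with the following property. For each $\rho\in[0,1)$ there is $\varepsilon_\rho>0$ such that, whenever $\varepsilon\le\varepsilon_\rho$ and $W\ge1/\varepsilon$, there exist a design $x_0$ and a KOH model of correlation $\rho$, variance at most one and width at most $W$ for which the following holds.

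Suppose a procedure is given all of $f_L$, runs at most $n$ adaptive noiseless experiments, and then accepts or rejects $x_0$. If it satisfies the two properties in Theorem 5.2 with probability at least $1-\alpha_0$, then

$$n\ge W^2\exp\!\big(c(1-\rho^2)/\varepsilon^2\big).$$

**Remark 5.4.** At fixed noise and a fixed small failure probability, the worst-case cost of certification is therefore $W^2e^{\Theta(1/\varepsilon^2)}$ for small $\varepsilon$ and $W\ge1/\varepsilon$. When $\varepsilon$ is a large constant, Gaussian concentration already determines $f^*$ to that accuracy without experiments. The theorems describe what happens below the scale of the prior standard deviation.

## 6 Examples

This paper reports no empirical results. We instead evaluate the bounds in two standard settings, with $\varepsilon$, $\alpha$ and $\sigma$ fixed.

**Finite libraries.** For any kernel on $K\ge2$ designs we may take $W^2=2\log K$, so calibration costs $O(\log K)$ experiments. For comparison, suppose the values are independent standard Gaussians. A search with $n$ experiments and one final recommendation involves at most $n+1$ designs, so its expected value is at most $\sqrt{2\log(n+1)}$. Since $\mathbb Ef^*=(1-o(1))\sqrt{2\log K}$, bounded expected regret requires $K^{1-o(1)}$ experiments.

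**Continuous domains.** Let $f$ have continuous paths on a compact metric space. Choose a finite subset on which the maximum is within $\varepsilon/8$ of $f^*$ with probability at least $1-\alpha/4$, and calibrate on that subset. Our bounds do not depend on its size, so Theorem 5.2 holds with larger constants and with proposals anywhere in the domain. For the RBF kernel on $[0,1]^d$ with lengthscale $\ell$, Dudley's entropy bound allows $W^2=Cd\log(e+d/\ell)$. Calibration then costs $O(d\log(e+d/\ell))$ experiments.

## 7 Conclusion

Under any Gaussian process prior, the proposals of an arbitrary LLM can be certified at a cost linear in the squared Gaussian width, and this order is optimal. The result has three limits. The guarantee is Bayesian, so the prior on the real objective must be correct. The constants in the proof are far too large to set practical budgets. Finally, the lower bound concerns imperfect predictions. We have not determined the cost when an honest LLM could report the entire objective exactly.

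# Appendix

## A Proofs

For a vector, matrix or tensor, $\|\cdot\|$ is the square root of the sum of its squared entries. The operator norm is $\|\cdot\|_{\rm op}$. The vectors $z$ and $\xi$ are independent standard Gaussians in a finite-dimensional space.

**Lemma A.1 (Standard facts).**

(a) (Tropp, 2012.) If $A_k$ are symmetric $s\times s$ matrices with $\sum_kA_k^2\preceq vI$, then

$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_k\xi_kA_k\Big)\le s\,e^{\lambda^2v/2}.$$

(b) (Hermite expansion; see Chatterjee, 2014.) Let $M$ be 1-Lipschitz, and put

$$M_t(y)=\mathbb EM(y+\sqrt{1-t}\,\xi),\qquad\varphi(t)=\mathbb E\|\nabla M_t(\sqrt t\,z)\|^2 .$$

Then $\varphi(t)=\sum_{j\ge0}a_jt^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. Here $a_0=\|\mathbb E\nabla M(z)\|^2$ and $a_1=\|\mathbb E[\nabla M(z)z^\top]\|^2$. For $0\le t<1$,

$$\varphi^{(i)}(t)=\mathbb E\|\nabla^{i+1}M_t(\sqrt t\,z)\|^2 .$$

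(c) (Covariance identity; see Chatterjee, 2014.) If $\psi$ is $C^1$ with polynomially bounded derivative, then

$$\operatorname{Cov}\big(\psi(M(z)),M(z)\big)=\int_0^1\mathbb E\big[\psi'(M(z))\langle\nabla M(z),\nabla M_{t^2}(tz)\rangle\big]\,dt .$$

We also use the Gaussian Poincaré inequality $\operatorname{Var}M(z)\le\mathbb E\|\nabla M(z)\|^2$.

In the next lemma it is essential that the first coefficient is smaller than one.

**Lemma A.2 (Consecutive derivatives of a convex function).** Let $F$ be smooth and convex, with bounded derivatives of orders two to four. Put

$$B=\nabla^2F(\xi),\quad H=\mathbb EB,\quad T=\mathbb E\nabla^3F(\xi),\quad Q=\mathbb E\nabla^4F(\xi).$$

For every $L\ge1$,

$$\|T\|^2\le0.9\,\|H\|\,\|Q\|+CL\|H\|^2+Ce^{-L}\,\mathbb E\|B\|^2 .$$

*Proof.* By homogeneity assume $\|T\|=1$. Fix $\eta=10^{-4}$. The tensors $T$ and $Q$ are fully symmetric, $B\succeq0$, and Gaussian integration by parts gives

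$$\mathbb E[B_{ij}\xi_k]=T_{ijk},\qquad\mathbb E[B_{ij}\xi_k\xi_l]=H_{ij}\mathbf 1_{k=l}+Q_{ijkl}.\tag{1}$$

**(i) Separating scales.** Choose an orthonormal basis that diagonalizes $G_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk}$. Its eigenvalues $p_i$ sum to one. Indices with $p_i=0$ carry no entries of $T$ and are ignored.

Sort the other indices into bands $p_i\in(\eta^{2s+2},\eta^{2s}]$, $s\ge0$. Some residue class of $s$ modulo $1/\eta$ has total eigenvalue mass at most $\eta$. Delete the indices in these bands. The entries of $T$ with a deleted index have squared sum at most $3\eta$.

The deleted bands divide the remaining indices into nonempty groups $I_1,I_2,\dots$, listed in decreasing order of eigenvalue. Write $\ell(i)$ for the group of $i$. Let $\underline p_\ell$ and $\overline p_\ell$ be the smallest and largest eigenvalues in $I_\ell$. Then

$$\overline p_\ell\le C\underline p_\ell,\qquad\overline p_{\ell+s}\le\eta^{2s}\underline p_\ell\quad(s\ge1),\qquad\sum_\ell|I_\ell|\,\underline p_\ell\le1 .\tag{2}$$

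We will use the following observation.

$(*)$ Form a matrix $A$ from $T$ by letting one index range over $I_\ell$ as the row, and letting the other two range over any fixed set of pairs as the column. Then $AA^\top\preceq G|_{I_\ell}\preceq\overline p_\ell I$.

This holds because deleting columns can only decrease $AA^\top$. It remains true after an orthogonal change of basis within each group.

**(ii) Two indices in one group.** Let

$$\nu=\sum_\ell\sum_{i,j\in I_\ell}\sum_kT_{ijk}^2,\qquad X_\ell=\Big(\sum_kT_{ijk}\xi_k\Big)_{i,j\in I_\ell}.$$

By (1), $\nu=\sum_\ell\mathbb E\operatorname{tr}(B|_{I_\ell}X_\ell)$. By $(*)$, $\mathbb EX_\ell^2\preceq\overline p_\ell I$. Lemma A.1(a) shows that the expected number of eigenvalues of $X_\ell$ above $s\sqrt{\overline p_\ell}$ is at most $|I_\ell|e^{-s^2/2}$.

Let $D_\ell$ be the positive part of $X_\ell-\sqrt{2L\overline p_\ell}\,I$. Then

$$\mathbb E\|D_\ell\|^2\le|I_\ell|\,\overline p_\ell\int_0^\infty2s\,e^{-(\sqrt{2L}+s)^2/2}\,ds\le2|I_\ell|\,\overline p_\ell\,e^{-L}.$$

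We have $B\succeq0$ and $X_\ell\preceq\sqrt{2L\overline p_\ell}\,I+D_\ell$. Cauchy–Schwarz and (2) therefore give

$$\nu\le C\sqrt L\,\|H\|+Ce^{-L/2}(\mathbb E\|B\|^2)^{1/2}.$$

If $\nu\ge\eta$, squaring proves the lemma. Assume from now on that $\nu<\eta$. The entries of $T$ whose indices lie in three distinct groups then have squared sum at least $1-6\eta$.

**(iii) Three distinct groups.** For each retained index $i$, define a matrix $U_i$ as follows. Set $(U_i)_{kj}=2T_{ijk}$ if $i,j,k$ lie in distinct groups and $\ell(k)>\max\{\ell(i),\ell(j)\}$. Set all other entries to zero. Each $U_i$ is strictly block lower triangular. Put $Y_i=(U_i+U_i^\top)/2$. Then

$$\sum_{j,k}T_{ijk}(U_i)_{kj}=\|Y_i\|^2=\tfrac12\|U_i\|^2 .$$

By symmetry of $T$,

$$\gamma:=\sum_i\|Y_i\|^2\in\big[\tfrac23(1-6\eta),\tfrac23\big].$$

Rotate the basis within each group so that the matrices $Y_i$, $i\in I_\ell$, are pairwise orthogonal. This is possible because their Gram matrix is conjugated by a rotation of $I_\ell$ and is unchanged by rotations of other groups. Define

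$$c_i=\big(\|Y_i\|^2+\eta\,\underline p_{\ell(i)}\big)^{-1/2}.$$

By (2), $\sum_ic_i^{-2}\le\gamma+\eta$.

Let $A$ have rows $k$, columns $(i,j)$ and entries $c_i(U_i)_{kj}$. Write $A=\sum_{s\ge1}A_s$, where $A_s$ keeps the entries with $\ell(k)=\ell(i)+s$. Each $A_s$ is a direct sum of blocks indexed by $\ell=\ell(i)$. By $(*)$ and (2), each block has operator norm at most

$$2\big(\overline p_{\ell+s}/(\eta\,\underline p_\ell)\big)^{1/2}\le2\eta^{s-1/2}.$$

Hence $\|\sum_ic_i^2U_iU_i^\top\|_{\rm op}=\|A\|_{\rm op}^2\le5\eta$. Since $\sum_i\|U_i\|^2\le4/3$, either family $P=U$ or $P=U^\top$ satisfies

$$\sum_{i,i'}c_i^2\,\|U_i^\top P_{i'}\|^2\le7\eta .\tag{3}$$

**(iv) Two norm estimates.** Put

$$R=\sum_ic_iU_iU_i^\top,\qquad Z=\sum_ic_i\,Y_i\otimes Y_i .$$

By (3) and $2c_ic_{i'}\le c_i^2+c_{i'}^2$,

$$\|R\|^2=\sum_{i,i'}c_ic_{i'}\|U_i^\top U_{i'}\|^2\le7\eta\le1 .$$

The full symmetrization of $Z$ is the average over the three pairings of its four indices. Therefore

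$$\|\operatorname{Sym}Z\|^2=\tfrac13\|Z\|^2+\tfrac23\sum_{i,i'}c_ic_{i'}\operatorname{tr}(Y_iY_{i'}Y_iY_{i'}).\tag{4}$$

For the first term, let $Z_\ell$ be the part of $Z$ with $i\in I_\ell$, viewed as a positive operator on matrices. Its nonzero eigenvalues are among the numbers $c_i\|Y_i\|^2$, and $c_i\|Y_i\|^2\le\|Y_i\|\le\sqrt{G_{ii}}$. Since $\underline p_\ell\le G_{ii}\le\overline p_\ell$,

$$\sum_\ell\|Z_\ell\|^2\le\gamma,\qquad\|Z_\ell\|_{\rm op}\le\overline p_\ell^{\,1/2},\qquad\operatorname{tr}Z_\ell\le\underline p_\ell^{-1/2}\sum_{i\in I_\ell}G_{ii}.$$

Using $\langle Z_\ell,Z_{\ell+s}\rangle\le\|Z_{\ell+s}\|_{\rm op}\operatorname{tr}Z_\ell$ and (2), we obtain $\|Z\|^2\le\gamma+3\eta$.

For the second term, expand each $Y=(U+U^\top)/2$. The sum becomes an average of sixteen sums. The two in which all factors or no factors are transposed vanish by strict triangularity. In each of the others, some untransposed factor is followed cyclically by a transposed one. After a cyclic shift, and an exchange of the names $i,i'$ if needed, the trace is

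$$\operatorname{tr}(U_iU_{i'}^\top P_iP'_{i'}),\qquad P,P'\in\{U,U^\top\}.$$

Its absolute value is at most $\|U_{i'}^\top P_i\|\,\|U_i^\top P_{i'}'^{\top}\|$. By Cauchy–Schwarz and (3), each weighted sum is at most $7\eta$. Thus (4) gives

$$\|\operatorname{Sym}Z\|^2\le\gamma/3+6\eta .$$

**(v) Using convexity.** By (1), $\gamma=\sum_i\mathbb E[e_i^\top BU_i\xi]$. Cauchy–Schwarz for the positive semidefinite form $B$ gives

$$\gamma^2\le\Big(\sum_ic_i^{-1}H_{ii}\Big)\Big(\sum_ic_i\,\mathbb E\big[(U_i\xi)^\top B\,U_i\xi\big]\Big).$$

The first factor is at most $\sqrt{\gamma+\eta}\,\|H\|$. By (1) and symmetry of $Q$, the second equals $\operatorname{tr}(HR)+\langle Q,\operatorname{Sym}Z\rangle$. Consequently

$$\gamma^2\le\|H\|^2+\sqrt{(\gamma+\eta)(\gamma/3+6\eta)}\;\|H\|\,\|Q\| .$$

Here $\gamma^2\ge0.44$ and the square root is at most $0.39$. Hence $1\le3\|H\|^2+0.9\|H\|\|Q\|$. ∎

**Lemma A.3 (Concentration from two Hermite levels).** Let $M$ be convex and 1-Lipschitz, and put

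$$\omega=\|\mathbb E\nabla M(z)\|^2+\|\mathbb E[\nabla M(z)z^\top]\|^2\in[0,1].$$

For every $p\ge4$,

$$\|M(z)-\mathbb EM(z)\|_{L^p}\le\frac{Cp}{\sqrt{p+\log(1/\omega)}} .$$

*Proof.* Use the notation of Lemma A.1(b), so that $\omega=a_0+a_1$. Put $h=\varphi'$, and note that $h\le1$ on $[0,1/2]$. Suppose first that $\omega\le1/e$, and fix a finite $L$ with $1\le L\le\log(1/\omega)$.

For $0\le t\le1/4$, apply Lemma A.2 to $F(\xi)=4M_{t+1/4}(y+\xi/2)$. For this function

$$H=\nabla^2M_t(y),\qquad T=\tfrac12\nabla^3M_t(y),\qquad Q=\tfrac14\nabla^4M_t(y).$$

Average over $y=\sqrt t\,z$. The average of $\mathbb E\|B\|^2$ is $h(t+1/4)\le1$. By Cauchy–Schwarz there is an absolute $C_0\ge5$ such that

$$h'\le0.9\sqrt{hh''}+C_0L\,(h+e^{-L})\qquad\text{on }[0,1/4].$$

Let $u=h'/(h+e^{-L})$. Then $u\le0.9\sqrt{u'+u^2}+C_0L$. Wherever $u\ge20C_0L$, this gives $u'\ge u^2/10$. If $u$ reached $20C_0L\ge100$ at a time in $[0,1/8]$, it would blow up within a further time $1/10$. That is impossible, since $u$ is smooth on $[0,1/4]$. Hence

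$$h(t)\le(a_1+e^{-L})\,e^{20C_0Lt}\qquad\text{on }[0,1/8].$$

With $t_1=1/(40C_0)$ we get

$$\varphi(t_1)\le e^{-L}+2t_1e^{-L/2}\le e^{-L/2}.$$

Hölder's inequality and $\sum_ja_j\le1$ give $\varphi(t_1^s)\le\varphi(t_1)^s$ for $0\le s\le1$. Together with monotonicity of $\varphi$, this yields

$$\varphi(t)\le e^{-cL(1-t)}\qquad(0\le t\le1).\tag{5}$$

We may assume $\mathbb EM(z)=0$. Apply Lemma A.1(c) with $\psi(s)=|s|^{p-2}s$, followed by Hölder's inequality. All gradients have norm at most one and $p/2\ge2$, so

$$\|M\|_{L^p}^2\le p\int_0^1\varphi(t^2)^{2/p}\,dt .$$

The right side is always at most $p$, which settles the case $\omega>1/e$. Otherwise (5) also bounds it by $Cp^2/L$. Letting $L\uparrow\log(1/\omega)$ and combining the two bounds finishes the proof. ∎

**Definition A.4 (Posterior weight).** Given $\mathcal D_j$, the posterior is Gaussian. Write it as $f(x)=\mu(x)+\langle\phi(x),z\rangle$, where $\|\phi(x)\|\le1$. Then

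$$f^*=M(z):=\max_x\{\mu(x)+\langle\phi(x),z\rangle\}$$

is convex and 1-Lipschitz in $z$. Let $\omega_j$ be the quantity $\omega$ of Lemma A.3 for this function, and let $V_j=\mathbb E[f^*\mid\mathcal D_j]$.

**Lemma A.5 (Progress of one batch).** For $0\le j<J$,

$$\mathbb E[(V_{j+1}-V_j)^2\mid\mathcal D_j]\ge\frac{\omega_j}2-2W\sqrt{\frac{1+\sigma^2}N}.$$

*Proof.* Condition on $\mathcal D_j$. Let $x^*(z)$ be the maximizer, with a fixed rule for ties, so that $\nabla M(z)=\phi(x^*(z))$ almost everywhere. Put

$$v=\mathbb E\,\phi(x^*(z)),\qquad H=\mathbb E[\phi(x^*(z))z^\top]=\nabla^2M_0(0).$$

Convexity gives $H\succeq0$. Also

$$\operatorname{tr}H\le\mathbb E\max_x\langle\phi(x),z\rangle\le W .$$

For the last step, the posterior covariance is dominated by the prior covariance, so we may add an independent centered Gaussian vector and apply Jensen's inequality.

The batch consists of the designs $x_i=x^*(z_i)$, where $z_1,\dots,z_N$ are independent copies of $z$. Fix these draws. Let $\Sigma\preceq I$ be the posterior covariance of $z$ after the batch, and put $A=I-\Sigma$. The new posterior mean of $z$ has law $N(0,A)$. So $V_{j+1}$ has the law of

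$$\Psi(\zeta)=\mathbb E_\xi M(A^{1/2}\zeta+\Sigma^{1/2}\xi),\qquad\zeta\sim N(0,I).$$

We have $\mathbb E\Psi=V_j$, $\mathbb E\nabla\Psi=A^{1/2}v$ and $\mathbb E[\nabla\Psi\,\zeta^\top]=A^{1/2}HA^{1/2}$. Keeping the first two Hermite levels of $\Psi$ gives

$$\operatorname{Var}\Psi\ge v^\top Av+\tfrac12\operatorname{tr}(AHAH)\ge\tfrac12\omega_j-v^\top\Sigma v-\operatorname{tr}(H\Sigma H).\tag{6}$$

We bound the last two terms by Maurey's sampling argument. Put $s=(1+\sigma^2)/N$. Let $\chi$ satisfy $\mathbb E\chi(z)^2\le1$, and let $u=\mathbb E[\chi(z)\phi(x^*(z))]$. If $y_i$ is the observation at $x_i$, estimate $\langle u,z\rangle$ by

$$\frac1N\sum_i\chi(z_i)\,(y_i-\mu(x_i)).$$

The posterior variance is at most the mean squared error of this estimator, so

$$u^\top\Sigma u\le\Big\|u-\frac1N\sum_i\chi(z_i)\phi(x_i)\Big\|^2+\frac{\sigma^2}{N^2}\sum_i\chi(z_i)^2 .$$

Averaging over the draws and using $\Sigma\preceq I$,

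$$\mathbb E[u^\top\Sigma u]\le\min\{s,\|u\|^2\}\le\sqrt s\,\|u\| .$$

The choice $\chi=1$ gives $\mathbb E[v^\top\Sigma v]\le\sqrt s$. For a unit eigenvector $e$ of $H$, the choice $\chi(z)=\langle z,e\rangle$ gives $u=He$. Summing over an eigenbasis,

$$\mathbb E\operatorname{tr}(H\Sigma H)\le\sqrt s\,\operatorname{tr}H\le W\sqrt s .$$

Substitute both bounds in (6) and use $W\ge1$. ∎

**Proof of Theorem 5.1.** The sequence $V_j$ is a martingale, and $\operatorname{Var}f^*\le1$ by the Poincaré inequality. Lemma A.5 and the choice of $N$ give

$$1\ge\sum_{j<J}\mathbb E(V_{j+1}-V_j)^2\ge\tfrac12\sum_{j<J}\mathbb E\omega_j-2 .$$

So some deterministic $j<J$ has $\mathbb E\omega_j\le6/J$.

The function $\omega\mapsto(p+\log(1/\omega))^{-p/2}$ is increasing on $[0,1]$. It is also concave, because its second derivative has the sign of $1-p/2-\log(1/\omega)$. Apply Lemma A.3 conditionally on $\mathcal D_j$, and then Jensen's inequality:

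$$\|f^*-V_j\|_{L^p}\le\frac{Cp}{\sqrt{p+\log(J/6)}}\le\frac{Cp}{\sqrt{1+\log J}} .$$

Finally, $\widehat V-V_j=\mathbb E[f^*-V_j\mid\mathcal D_J]$. Hence $\|f^*-\widehat V\|_{L^p}\le2\|f^*-V_j\|_{L^p}$. ∎

**Proof of Theorem 5.2.** Take $p=4\log(e/\alpha)$. For sufficiently large $C_\star$, Theorem 5.1 gives $\|f^*-\widehat V\|_{L^p}\le\varepsilon/(4e)$. By Markov's inequality,

$$\mathbb P(|f^*-\widehat V|>\varepsilon/4)\le e^{-p}\le\alpha/2 .$$

This event does not involve the proposer. The bound on $n_0$ follows from $n_0=JN\le2(1+\sigma^2)W^2J^3$.

The noise in $\bar y_t$ is independent of $f$ and $x_t$. Therefore

$$\mathbb P(|\bar y_t-f(x_t)|>\varepsilon/4)\le\alpha/(4t^2),$$

and these probabilities sum to less than $\alpha/2$. With probability at least $1-\alpha$, then, $\widehat V-\bar y_t$ is within $\varepsilon/2$ of $f^*-f(x_t)$ for every $t$. Both properties of the gate follow.

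Through round $\tau$ there are $2\tau$ search experiments and $2\tau$ nominations. Each nomination is evaluated at most $r_{2\tau}$ times, which gives the stated total. ∎

**Definition A.6 (Hard instance).** For integers $d,S\ge2$, let $g$ and $z'$ be independent standard Gaussian arrays indexed by $[d]\times[S]$. Put $z=\rho g+\sqrt{1-\rho^2}\,z'$. For $x\in[S]^d$, set

$$f(x)=\frac1{\sqrt d}\sum_{b=1}^dz_{b,x_b},\qquad f_L(x)=\frac1{\sqrt d}\sum_{b=1}^dg_{b,x_b}.$$

Let $M=d^{-1/2}\sum_b\max_iz_{b,i}$ and $\theta=\mathbb EM$. Add one more design $x_0$, with $f(x_0)=\theta$ and $f_L(x_0)=0$. This is a KOH model of correlation $\rho$, variance at most one and width at most $\sqrt{4d\log S}$.

**Lemma A.7 (Few experiments reveal little).** Put $\beta=(1-\rho^2)/8$. Let $\mathcal F_t$ be generated by $g$, the random seed of a procedure, and its first $t$ noiseless experiments. If $n\le dS^{\beta/2}$, then

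$$\operatorname{Var}\mathbb E[M\mid\mathcal F_n]\le C_\rho S^{-\beta/4},$$

where $C_\rho$ depends only on $\rho$.

*Proof.* Each experiment reveals a linear functional of $z'$. Gram–Schmidt produces mutually orthogonal vectors $u_1,\dots,u_n$, each a unit vector or zero, with $u_t$ measurable with respect to $\mathcal F_{t-1}$. Given $\mathcal F_t$, the coordinate $z_j$ has law $N(\mu_j(t),1-q_j(t))$, where

$$\mu(t)=\rho g+\sqrt{1-\rho^2}\sum_{s\le t}\langle z',u_s\rangle u_s,\qquad q_j(t)=\rho^2+(1-\rho^2)\sum_{s\le t}u_{s,j}^2 .$$

**(i) Reduction to the posterior gradient.** Let $v_t=\mathbb E[\nabla M(z)\mid\mathcal F_t]$. Apply the Poincaré inequality to $g$, and then conditionally to each new observation. Since $v_t$ is a martingale and the $u_t$ are orthogonal,

$$\operatorname{Var}\mathbb E[M\mid\mathcal F_n]\le\rho^2\,\mathbb E\|v_0\|^2+(1-\rho^2)\sum_{t=1}^n\mathbb E\langle v_t,u_t\rangle^2\le\mathbb E\|v_n\|^2 .$$

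Put

$$\kappa=\frac{1+\rho^2}2,\qquad a=\sqrt{\frac{3+\kappa}2\log S},\qquad Y_j(t)=\mathbb P(z_j\ge a\mid\mathcal F_t).$$

The $j$-th coordinate of $\sqrt d\,v_n$ is the posterior probability that $z_j$ is the largest entry of its block. Splitting according to whether that entry reaches $a$,

$$\mathbb E\|v_n\|^2\le\frac2d\sum_j\mathbb EY_j(n)^2+2\,\mathbb P\Big(\max_{i\le S}z_{1,i}<a\Big).\tag{7}$$

By the Gaussian tail lower bound, the last probability is at most $\exp(-cS^\beta/\sqrt{\log S})$.

**(ii) A stopped martingale.** Let $\tau_j$ be the largest $t\le n$ with $q_j(t)\le\kappa$. It is a stopping time, because $q_j$ is nondecreasing and predictable. If $\tau_j<n$, then $\sum_su_{s,j}^2>1/2$. This holds for at most $2n$ coordinates $j$.

For $\lambda=a/(1+\kappa)$, the conditional Chernoff bound gives

$$Y_j(t)^2\le\exp\big(\lambda^2(1+q_j(t))-2\lambda a\big)\,\exp\big(2\lambda\mu_j(t)-2\lambda^2q_j(t)\big).$$

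The second factor is a martingale of mean one. By optional stopping,

$$\mathbb EY_j(\tau_j)^2\le e^{-a^2/(1+\kappa)}\le S^{-1-\beta}.$$

Since $Y_j$ is a martingale with values in $[0,1]$,

$$\mathbb EY_j(n)^2\le\mathbb EY_j(\tau_j)^2+\mathbb E\big[Y_j(\tau_j)\mathbf 1_{\tau_j<n}\big].$$

Sum over the $dS$ coordinates and apply Cauchy–Schwarz:

$$\frac1d\sum_j\mathbb EY_j(n)^2\le S^{-\beta}+\sqrt{2nS^{-\beta}/d}\le3S^{-\beta/4}.$$

Together with (7), this proves the lemma. ∎

**Proof of Theorem 5.3.** Use Definition A.6, and let $X=\max_{i\le S}z_{1,i}$. It is classical that $\operatorname{Var}X\le C/\log S$ (Chatterjee, 2014, Chapter 5). The Gumbel limit theorem gives $\mathbb E|X-\mathbb EX|\ge c/\sqrt{\log S}$. Symmetrization and Khintchine's inequality give $\mathbb E|M-\theta|\ge c\,\mathbb E|X-\mathbb EX|$. So there are absolute constants $0<c_1\le1\le C_1$ with

$$\mathbb E|M-\theta|\ge\frac{c_1}{\sqrt{\log S}},\qquad\operatorname{Var}M\le\frac{C_1}{\log S}.$$

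Choose

$$\alpha_0=\frac{c_1^2}{64C_1},\qquad S=\Big\lfloor\exp\frac{c_1^2}{256\,\varepsilon^2}\Big\rfloor,\qquad d=\Big\lfloor\frac{W^2}{4\log S}\Big\rfloor .$$

For small $\varepsilon$ we have $S\ge2$. Since $W\ge1/\varepsilon$, we have $d\ge64$. The width of the instance is at most $W$.

The regret of $x_0$ is $(M-\theta)_+$. Let $\psi$ be the indicator that the procedure rejects. Let $\mathcal E$ be the event that it violates one of the two properties. Outside $\mathcal E$, we have $\psi=0$ if $M\le\theta$ and $\psi=1$ if $M>\theta+2\varepsilon$. Hence, pointwise,

$$\psi\,(M-\theta)\ge(M-\theta)_+-2\varepsilon-|M-\theta|\,\mathbf 1_{\mathcal E}.$$

Taking expectations,

$$\mathbb E[\psi\,(M-\theta)]\ge\tfrac12\mathbb E|M-\theta|-2\varepsilon-\sqrt{\alpha_0\operatorname{Var}M}\ge\frac{c_1}{4\sqrt{\log S}} .$$

Since $\psi$ is $\mathcal F_n$-measurable, Cauchy–Schwarz gives

$$\operatorname{Var}\mathbb E[M\mid\mathcal F_n]\ge\frac{c_1^2}{16\log S}.$$

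If $\varepsilon_\rho$ is small enough, the right side exceeds $C_\rho S^{-\beta/4}$. Lemma A.7 then forces $n>dS^{\beta/2}$. Decreasing $\varepsilon_\rho$ further if needed,

$$n>\frac{W^2S^{\beta/2}}{8\log S}\ge W^2\exp\!\big(c(1-\rho^2)/\varepsilon^2\big).\qquad∎$$
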